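# A Tight Computational–Statistical Gap for Distributionally Robust Off-Dynamics Reinforcement Learning with Logged Data

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu, Wang and Xu (2025) showed that a tabular robust Markov decision process with bounded supremal visitation ratio $C_{vr}$ can be learned online in polynomial time, with regret of order $\sqrt K$ and sample complexity of order $\epsilon^{-2}$. We determine how far this can be improved when the learner also holds $n$ logged trajectories that cover an optimal policy in the training environment.

Statistically, such logs can replace interaction: order $\epsilon^{-2}$ of them suffice. For KL and $\chi^2$ uncertainty sets, however, no polynomial-time learner achieves $\epsilon^{-c}$ with $c<3$ unless NP = RP. This holds even when $C_{vr}$ and the coverage coefficient are constants and the transition kernel is known. We give a polynomial-time algorithm that achieves $\epsilon^{-3}$.

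The best regret therefore scales as $\min\{\sqrt K,K/n^{1/2}\}$ for unrestricted learners and as $\min\{\sqrt K,K/n^{1/3}\}$ for efficient ones. For total variation there is no gap. Our construction also shows that it is NP-hard to distinguish a constant $C_{vr}$ from one that is exponential in the horizon.

## 1 Introduction

In off-dynamics reinforcement learning (RL), an agent is trained under one transition kernel and deployed under another. A constrained robust Markov decision process (CRMDP) models this by scoring each policy against the worst kernel in a divergence ball around the training kernel. Learning is difficult because the worst kernel may lead to states that are seldom seen in training.

He et al. (2025) measure this difficulty by the supremal visitation ratio $C_{vr}$, which compares the worst-case and nominal visitation measures of each policy. Their algorithm ORBIT runs in polynomial time, and its regret over $K$ online episodes has the optimal dependence $\sqrt{C_{vr}K}$.

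Any improvement in $K$ thus needs more information, and the usual source is a log of earlier trajectories. In a non-robust tabular MDP, a log that covers an optimal policy removes the need for interaction: pessimistic value iteration is efficient and has sample complexity of order $\epsilon^{-2}$ (Xie et al., 2021). A bound on $C_{vr}$ converts coverage of a policy in training into coverage in its worst-case environment. This leads to our question:

> *Under a bounded visitation ratio, can logged data replace online interaction while keeping both the statistical rate and the computational efficiency of ORBIT?*

For the KL and $\chi^2$ divergences, either property can be kept, but not both.

- **Lower bound.** Unless NP = RP, polynomial-time learners cannot achieve sample complexity $\epsilon^{-c}$ for any $c<3$ (Theorem 5.4). The result holds at every fixed rational radius and allows arbitrary output policies.
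- **Matching upper bounds.** Exhaustive search achieves $\epsilon^{-2}$, and a polynomial-time algorithm achieves $\epsilon^{-3}$ (Theorems 5.1 and 5.2). For total variation (TV), $\epsilon^{-2}$ is achievable in polynomial time (Proposition 5.3).
- **Exact regret exponents.** We find the optimal exponent for every polynomial amount of logged data (Corollary 5.7). With $n=K^{3/2}$, for example, regret of order $K^{1/4}$ is possible, yet no efficient learner improves on ORBIT's exponent $1/2$.
- **Hardness of the ratio.** Even for a fully known model, $C_{vr}$ is NP-hard to approximate within a factor exponential in the horizon (Theorem 5.6).

**Notations.** We write $[H]=\{1,\dots,H\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. For a distribution $P$ and a function $V$, we write $PV=\mathbb E_P[V]$. The Bernoulli distribution with mean $p$ is $\mathrm{Ber}(p)$.

## 2 Related Work

**Online robust MDPs.** Liu and Xu (2024) and Lu et al. (2024) treat TV uncertainty under fail-state conditions. The closest work to ours is He et al. (2025), whose assumption and optimistic evaluation argument we use. Ghosh et al. (2025, 2026) study further online settings. The lower bounds in this literature are information-theoretic.

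**Offline and hybrid RL.** Shi and Chi (2024) and Blanchet et al. (2023) obtain the rate $\epsilon^{-2}$ by pessimism. They require coverage of the optimal policy under *every* kernel in the uncertainty set, which a bound on $C_{vr}$ does not provide. Panaganti et al. (2024) combine offline and online data for regularized robust MDPs. Filtering poorly supported actions is a familiar offline technique (Liu et al., 2020). Our filter instead uses a nominal cost-to-go and is followed by optimistic planning.

**Computational lower bounds.** Planning is NP-hard for non-rectangular uncertainty sets (Wiesemann et al., 2013). Kitamura et al. (2026) and Suilen and Pérez (2026) give recent complexity results for robust planning. In our setting, planning is easy.

Tradeoffs between samples and time are known in statistics and supervised learning, both from average-case assumptions (Berthet and Rigollet, 2013; Daniely et al., 2013) and from NP-hardness (Blanc et al., 2025). Kane et al. (2022) prove a gap for RL with linear function approximation and exponentially many states. We know of no earlier gap for tabular rectangular robust MDPs.

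Our reduction uses two classical ideas. One is to encode an assignment in a memoryless policy (Littman, 1994). The other is that an efficient procedure for selecting the satisfiable one of two formulas solves SAT (Selman, 1979).

## 3 Preliminaries

**Constrained robust MDP.** There are $S$ states, $A$ actions, a horizon $H$, a fixed initial state $s_1$ and nominal kernels $P_h^o$. Rewards lie in $[0,1]$ and have means $r_h(s,a)$. Let $C_{MP}$ be a lower bound on the positive nominal transition probabilities.

Fix a rational radius $\rho>0$ and a divergence $D\in\{\mathrm{TV},\mathrm{KL},\chi^2\}$. For TV we take $\rho<1$ and, as in ORBIT, allow mass to leave the nominal support. Define

$$T_PV=\min\{P'V: D(P'\Vert P)\le\rho\}.$$

The robust values of a Markov policy $\pi$ satisfy $V_{H+1}^\pi=0$ and

$$Q_h^\pi(s,a)=r_h(s,a)+T_{P_h^o(\cdot|s,a)}V_{h+1}^\pi,\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a)$$

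(Iyengar, 2005). We abbreviate $V^\pi=V_1^\pi(s_1)$ and $V^*=\max_\pi V^\pi$.

A *worst-case kernel* $P^{w,\pi}$ attains all the minima in this recursion. Let $d_h^\pi$ and $q_h^\pi$ be the visitation measures of $\pi$ under $P^o$ and $P^{w,\pi}$.

**Assumption 3.1 (Bounded visitation ratio; He et al., 2025).** We have $C_{vr}\le C$, where $C_{vr}$ is the smallest number such that $q_h^\pi(s)\le C_{vr}\,d_h^\pi(s)$ for all $h$ and $s$, all Markov policies $\pi$, and all worst-case kernels of $\pi$.

**Logged data.** The learner receives $n$ independent trajectories of a behavior policy $\mu$ in the nominal environment.

**Assumption 3.2 (Nominal coverage).** Some deterministic Markov policy $\pi^\circ$ satisfies $V^{\pi^\circ}=V^*$ and $d_h^{\pi^\circ}(s,a)\le C_\mu\,d_h^\mu(s,a)$ for all $h,s,a$.

**Learning goal.** The learner knows $C$, $C_\mu$ and $C_{MP}$. In the offline problem, it must output a policy with $V^*-V^{\hat\pi}\le\epsilon$. In the online problem, it reads the log and then runs policies $\pi^1,\dots,\pi^K$ in the nominal environment, incurring

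$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big).$$

A learner is *efficient* if it and its policies run in randomized time polynomial in $S,A,H,n,K$.

Fix a rational $\nu\ge0$ and let $n=\lceil K^\nu\rceil$. A learner *attains rate* $\beta$ if, for each $C$ and $C_\mu$, there is a polynomial $\Pi$ such that

$$\mathbb E\,\mathrm{Regret}(K)\le\Pi(S,A,H,1/C_{MP})\,K^{1-\beta}$$

for all $K$ and all instances satisfying the two assumptions.

## 4 Pruned Robust Bellman Iteration

Let $N_h(s,a)$ be the visit counts in the log, and let $\hat r_h$ and $\hat P_h$ be the empirical rewards and kernels. At unvisited pairs, take $\hat r_h=0$ and $\hat P_h$ uniform. For a failure probability $\delta$, set

$$u_h(s,a)=\frac1{N_h(s,a)\vee1},\qquad \iota=\ln\frac{5S^2AH}{\delta},\qquad \Gamma=3+18H^2S\iota.$$

The bonus is $b_h=B\sqrt{u_h}$. With $c_\rho=10(1+\sqrt\rho+1/\rho)$, we take $B=c_\rho H\sqrt{S\iota}$ for TV and $\chi^2$, and $B=c_\rho H\sqrt{\iota/C_{MP}}$ for KL.

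The optimistic value $\bar V^\pi=\bar V_1^\pi(s_1)$ of a deterministic policy is defined by $\bar V_{H+1}^\pi=0$ and

$$\bar Q_h^\pi=\min\big\{H-h+1,\ \hat r_h+T_{\hat P_h}\bar V_{h+1}^\pi+b_h\big\},\qquad \bar V_h^\pi(s)=\bar Q_h^\pi(s,\pi_h(s)).\tag{1}$$

**Algorithm 1** (input: a threshold $\tau$).

1. Set $W_{H+1}=0$. For $h=H,\dots,1$, compute $W_h(s,a)=u_h(s,a)+\hat P_h(\cdot|s,a)W_{h+1}$ and $W_h(s)=\min_aW_h(s,a)$.
2. Keep the actions $\mathcal A_h(s)=\{a:W_h(s,a)\le W_h(s)+\tau\}$.
3. Run (1) backward, choosing $\hat\pi_h(s)$ to maximize the optimistic $Q$-value over $\mathcal A_h(s)$. Return $\hat\pi$.

### 4.1 Algorithm Interpretation

Let $\hat d^\pi$ be the visitation measure under $\hat P$. Define the *nominal uncertainty* of a policy, and its estimate, by

$$U(\pi)=\sum_h\mathbb E_{d_h^\pi}[u_h],\qquad \hat U(\pi)=\sum_h\mathbb E_{\hat d_h^\pi}[u_h].$$

Under Assumption 3.1, the optimistic value of a policy is accurate whenever its nominal uncertainty is small. This suggests the rule

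$$\hat\pi\in\arg\max_{\pi\text{ deterministic}}\Big\{\bar V^\pi-2B\sqrt{CH\Gamma\,\hat U(\pi)}\Big\}.\tag{2}$$

The two terms in (2) are evaluated under different kernels, so the usual Bellman recursion does not apply. Algorithm 1 handles them in turn. Steps 1 and 2 ensure that every remaining policy has small nominal uncertainty, and Step 3 plans among those policies. The cost is one ordinary value iteration and one planning pass of ORBIT.

## 5 Theoretical Results

### 5.1 Learnability from Logged Data

In this subsection, Assumptions 3.1 and 3.2 hold. The symbol $\Phi$ denotes a polynomial in $S$, $H$ and $\iota$, and for KL also in $1/C_{MP}$. Its coefficients depend only on $\rho$.

**Theorem 5.1 (Unrestricted upper bound).** For TV, KL and $\chi^2$, with probability at least $1-\delta$, rule (2) satisfies

$$V^*-V^{\hat\pi}\le\Phi\,(CC_\mu/n)^{1/2}.$$

**Theorem 5.2 (Efficient upper bound).** For TV, KL and $\chi^2$, with probability at least $1-\delta$, Algorithm 1 with $\tau=(\sqrt C\,C_\mu/n)^{2/3}$ satisfies

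$$V^*-V^{\hat\pi}\le\Phi\,(C^2C_\mu/n)^{1/3}.$$

**Proposition 5.3 (No gap for TV).** For TV, an efficient algorithm achieves the bound of Theorem 5.1.

The proofs do not use the optimality of $\pi^\circ$. All three algorithms therefore compete with any deterministic policy that the log covers.

### 5.2 Computational Lower Bounds

Our main result shows that the exponent in Theorem 5.2 cannot be improved.

**Theorem 5.4 (Computational lower bound).** Let $D$ be KL or $\chi^2$, and suppose NP $\ne$ RP. There is a constant $C_\rho$ such that the following statements hold even on instances with $A=3$, $C=C_\rho$ and $C_\mu=12$.

1. For no $c<3$ and no polynomial $\Pi$ does an efficient learner output an $\epsilon$-optimal policy, with probability at least $2/3$, from $\Pi(S,H,1/C_{MP})\,\epsilon^{-c}$ logged trajectories.
2. No efficient learner attains a rate $\beta>\max\{1/2,\nu/3\}$.

Both statements allow randomized and history-dependent policies. They remain true if the learner is given $P^o$, $\mu$, and all reward distributions except two.

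**Remark 5.5.** Assumption 3.1 carries information about rewards that the log barely observes. Suppose a policy rarely reaches some state in training, but the adversary would steer it there if the reward of that state were low. Then the assumption implies that the reward is not low. In our instances, finding such a policy amounts to satisfying a formula.

The learner can instead estimate the reward directly. Up to polynomial factors, this takes $\epsilon^{-2}$ visits to a state that the log reaches with probability $\epsilon$, which explains the exponent 3.

**Theorem 5.6 (Hardness of the ratio).** Let $D$ be KL or $\chi^2$. There is $c>0$ such that, given a complete description of a CRMDP with $H\ge S$ and $A=3$, it is NP-hard to distinguish $C_{vr}\ge2^{cH}$ from $C_{vr}\le C_\rho$. The same holds if the ratio is taken over deterministic policies only.

### 5.3 Regret with Logged Data

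**Corollary 5.7.** Suppose NP $\ne$ RP, and let $n=\lceil K^\nu\rceil$. The supremum of the attainable rates is as follows.

| Divergence | Unrestricted learners | Efficient learners |
|---|---|---|
| TV | $\max\{1/2,\nu/2\}$ | $\max\{1/2,\nu/2\}$ |
| KL, $\chi^2$ | $\max\{1/2,\nu/2\}$ | $\max\{1/2,\nu/3\}$ |

**Remark 5.8.** In principle, a log improves ORBIT's regret exponent as soon as $\nu>1$. For KL and $\chi^2$, it does so in polynomial time only when $\nu>3/2$.

## 6 Conclusion

Under a bounded visitation ratio, online interaction has a computational benefit that logged data lack. For KL and $\chi^2$ uncertainty, replacing interaction by a covering log raises the efficient sample complexity from $\epsilon^{-2}$ to $\epsilon^{-3}$. The unrestricted sample complexity stays at $\epsilon^{-2}$.

The exponents of $\epsilon$, $n$ and $K$ are tight, while the polynomial factors in $S$ and $H$ are not optimized. In our hard instances the covered policy is optimal from the initial state, as regret requires, but it is suboptimal at some states that its worst-case kernel never visits. We leave open whether the gap persists when the covered policy is optimal at every state, and whether it occurs for regularized robust MDPs.

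## A Proofs of the Upper Bounds

### A.1 Estimation

Fix $h$ and condition on the logged state–action pairs at step $h$. The rewards and successors observed at each pair are then i.i.d. By Lemma C.2 and a union bound, with probability at least $1-\delta$, all $(h,s,a,s')$ satisfy

$$\Big(\sqrt{\hat P_h}-\sqrt{P_h^o}\Big)^2\le3\iota u_h,\qquad|\hat r_h-r_h|\le\sqrt{6\iota u_h},\qquad u_hd_h^\mu\le\frac{8\iota}n.\tag{3}$$

The first two inequalities are trivial at unvisited pairs. We work on this event throughout Appendix A. Since $\pi^\circ$ is deterministic,

$$U^\circ:=U(\pi^\circ)\le8SH\iota\,C_\mu/n.\tag{4}$$

**Lemma A.1 (One-step error).** For all $(h,s,a)$ and all $V\in[0,H]^S$,

$$|\hat r_h-r_h|+|T_{\hat P_h}V-T_{P_h^o}V|\le b_h.$$

*Proof.* Write $P$ and $\hat P$ for the two rows. Let $\kappa=\Vert\sqrt P-\sqrt{\hat P}\Vert_2$, so that $\kappa\le\sqrt{3S\iota u_h}$ and $\Vert P-\hat P\Vert_1\le2\kappa$. We compare the objectives of Lemma C.1 under $P$ and $\hat P$.

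For TV, they differ by at most $2H\kappa$.

For $\chi^2$, put $G=V-\xi\in[-H,H]^S$. The means of $G$ differ by at most $2H\kappa$. So do the standard deviations, because $\sqrt{\mathrm{Var}_P\,G}=\min_{|c|\le H}\Vert\sqrt P\,(G-c)\Vert_2$.

For KL, let $t=\sqrt{3\iota u_h/C_{MP}}$. If $t>1/2$, the two backups differ by at most $H\le2Ht$. Otherwise $P$ and $\hat P$ have the same support, and on it $|\ln(\hat P/P)|\le4t$. The objectives then differ by at most $4Ht/\rho$.

Adding the reward error from (3) proves the lemma. ∎

The next argument is that of He et al. (2025), applied to a fixed policy.

**Lemma A.2 (Optimistic evaluation).** Every deterministic Markov policy satisfies

$$V^\pi\le\bar V^\pi\le V^\pi+2B\sqrt{CH\,U(\pi)}.$$

*Proof.* The first inequality follows by backward induction from Lemma A.1 and the monotonicity of $T_P$. The kernel $P^{w,\pi}$ is feasible and attains the minimum for $V_{h+1}^\pi$, so

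$$\bar V_h^\pi-V_h^\pi\le2b_h+P_h^{w,\pi}(\bar V_{h+1}^\pi-V_{h+1}^\pi).$$

Unrolling gives $\bar V^\pi-V^\pi\le2B\sum_h\mathbb E_{q_h^\pi}\sqrt{u_h}$. Now apply the Cauchy–Schwarz inequality and Assumption 3.1. ∎

**Lemma A.3 (Transfer of nominal costs).** For costs $c_h(s,a)\in[0,1]$, let $F(\pi)=\sum_h\mathbb E_{d_h^\pi}c_h$ and $\hat F(\pi)=\sum_h\mathbb E_{\hat d_h^\pi}c_h$. For every Markov policy,

$$F\le3\hat F+(\Gamma-3)\hat U,\qquad\hat F\le3F+(\Gamma-3)U.$$

In particular, $U\le\Gamma\hat U$ and $\hat U\le\Gamma U$.

*Proof.* Use $(a+b)^2\le(1+1/H)a^2+(1+H)b^2$ with $a=\sqrt{\hat P_h}$ and $b=\sqrt{P_h^o}-\sqrt{\hat P_h}$. By (3), every $G\in[0,H]^S$ satisfies

$$P_h^oG\le(1+1/H)\hat P_hG+6H^2S\iota\,u_h.$$

Take $G$ to be the true cost-to-go and unroll under $\hat P$, using $(1+1/H)^H\le3$. This gives the first inequality, and the second is symmetric. For the last claim, take $c_h=u_h$. ∎

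### A.2 Proof of Theorem 5.1

By Lemmas A.2 and A.3, the objective in (2) is at most $V^\pi$ for every $\pi$. At $\pi^\circ$, it is at least $V^{\pi^\circ}-2B\Gamma\sqrt{CHU^\circ}$. Hence

$$V^{\pi^\circ}-V^{\hat\pi}\le2B\Gamma\sqrt{CHU^\circ},$$

and (4) completes the proof. ∎

### A.3 Proof of Theorem 5.2

The bound is trivial if $n<C^2C_\mu$. Otherwise $C_\mu/n\le\tau\le1$. Telescoping gives, for every policy,

$$\hat U(\pi)=W_1(s_1)+\sum_h\mathbb E_{\hat d_h^\pi}\big[W_h(s,a)-W_h(s)\big],\tag{5}$$

and all terms on the right are nonnegative.

*Step 1: the output is evaluated accurately.* By (5), $\hat U(\hat\pi)\le\hat U(\pi^\circ)+H\tau$. Lemmas A.2 and A.3 give

$$\bar V^{\hat\pi}-V^{\hat\pi}\le2B\sqrt{CH\Gamma(\Gamma U^\circ+H\tau)}.\tag{6}$$

*Step 2: $\pi^\circ$ rarely uses a pruned action.* Let $Z_h=\{s:\pi_h^\circ(s)\notin\mathcal A_h(s)\}$. By (5), $\sum_h\hat d_h^{\pi^\circ}(Z_h)\le\hat U(\pi^\circ)/\tau$. Lemma A.3 and $\tau\le1$ then give

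$$\sum_hd_h^{\pi^\circ}(Z_h)\le\Gamma^2U^\circ/\tau.$$

*Step 3: a good policy survives.* Let $\pi'$ agree with $\pi^\circ$ outside the sets $Z_h$, and let it take a kept action on them. The two policies coincide until the first visit to one of these sets. Hence $d_h^{\pi'}(Z_h)\le\Gamma^2U^\circ/\tau$ for each $h$.

The function $E_h=(V_h^{\pi^\circ}-V_h^{\pi'})_+$ satisfies $E_h\le H\mathbf 1_{Z_h}+P_h^{w,\pi'}E_{h+1}$. Applying Assumption 3.1 to $\pi'$ gives

$$V^{\pi^\circ}-V^{\pi'}\le H\sum_hq_h^{\pi'}(Z_h)\le CH^2\Gamma^2U^\circ/\tau.\tag{7}$$

Finally, $V^{\pi'}\le\bar V^{\pi'}\le\bar V^{\hat\pi}$, because $\pi'$ uses only kept actions. Add (6) and (7), then substitute (4) and the value of $\tau$. ∎

### A.4 Proof of Proposition 5.3

A distribution lies in the TV ball around $P$ exactly when it has the form $m+\rho P'$, where $0\le m\le P$ has mass $1-\rho$ and $P'$ is a distribution. Therefore

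$$T_PV=R_PV+\rho\min_sV(s),$$

where $R_PV$ is the minimum of $mV$ over such $m$.

Suppose $h\ge2$ and $s$ minimizes $V_h^\pi$. Some worst-case kernel then has $q_h^\pi(s)\ge\rho$. Changing $\pi$ before step $h$ does not change $V_h^\pi$. Assumption 3.1 therefore gives $d_h^{\pi'}(s)\ge\rho/C$ for *every* Markov policy $\pi'$. By Lemma A.3, $s$ belongs to

$$G_h=\Big\{s:\min_{\pi'}\big[3\hat d_h^{\pi'}(s)+\Gamma\hat U(\pi')\big]\ge\rho/C\Big\}.$$

Membership in $G_h$ is decided by ordinary dynamic programming. Let $G_{H+1}$ contain all states, and let $\underline V_{H+1}=0$. The algorithm returns the greedy policy $\hat\pi$ of the recursion

$$\underline Q_h=\Big(\hat r_h+R_{\hat P_h}\underline V_{h+1}+\rho\min_{G_{h+1}}\underline V_{h+1}-b_h\Big)_+,\qquad\underline V_h=\max_a\underline Q_h.$$

Lemma A.1 also holds with $R$ in place of $T$. Since $G_{h+1}$ contains a minimizer of $V_{h+1}^{\hat\pi}$, induction gives $\underline V_h\le V_h^{\hat\pi}$.

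If $4C\Gamma^2U^\circ>\rho$, the error is at most $H\le2H\Gamma\sqrt{CU^\circ/\rho}$, and we are done by (4). Otherwise, Lemma A.3 shows that each $s\in G_h$ with $2\le h\le H$ satisfies

$$\rho/C\le9d_h^{\pi^\circ}(s)+2\Gamma^2U^\circ,\qquad\text{so}\qquad d_h^{\pi^\circ}(s)\ge\frac{\rho}{18C}.$$

Let $g_h$ minimize $\underline V_h$ over $G_h$. Let $\tilde P_h$ consist of the measure $m$ attaining $R_{P_h^o}\underline V_{h+1}$, plus mass $\rho$ at $g_{h+1}$. This kernel is feasible, so along $\pi^\circ$,

$$V_h^{\pi^\circ}-\underline V_h\le2b_h+\tilde P_h(V_{h+1}^{\pi^\circ}-\underline V_{h+1}).$$

Let $\tilde d_h$ be the visitation measure of $\pi^\circ$ under $\tilde P$. Decomposing a trajectory by its last jump to some $g_t$ gives

$$\tilde d_h(s)\le d_h^{\pi^\circ}(s)+\rho\sum_{t=2}^h\Pr\nolimits_{\pi^\circ,P^o}(s_h=s\mid s_t=g_t)\le19CH\,d_h^{\pi^\circ}(s).$$

Unrolling and applying the Cauchy–Schwarz inequality, we obtain $V^{\pi^\circ}-V^{\hat\pi}\le2BH\sqrt{19CU^\circ}$. Now use (4). ∎

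## B Proofs of the Lower Bounds

Throughout this appendix, $D$ is KL or $\chi^2$. Feasible kernels stay within the nominal support, so deterministic transitions cannot be perturbed. A robust backup lies between the smallest successor value and the nominal expectation.

### B.1 Parameters

Define

$$\lambda(a)=\max\{b:D(\mathrm{Ber}(b)\Vert\mathrm{Ber}(a))\le\rho\}.$$

By joint convexity of $D$, the function $\lambda$ is concave. Since $\lambda(0)=0$ and $\lambda(1)=1$, it is nondecreasing. We repeatedly use the following fact.

> Suppose a transition has two successors with different values, and the lower one has nominal probability $a$. Then every worst-case kernel gives it probability $\lambda(a)\ge a$.

Let $\alpha_0<1/2$ satisfy $\lambda(\alpha_0)=1/2$. Explicitly, $4\alpha_0(1-\alpha_0)$ equals $e^{-2\rho}$ for KL and $1/(1+\rho)$ for $\chi^2$. Fix a rational $\gamma\in(0,\alpha_0]$ with $\gamma/(1-\gamma)\le\rho$. Then

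$$\lambda(1-\gamma)=1,\qquad\lambda(\gamma)\le1/2.$$

Thus the adversary can delete an outcome of probability $\gamma$, but cannot make it certain. Set $C_\rho=4/\gamma$.

We consider CNF formulas with at most $m$ clauses, each having one to three literals. We require that $v\vee\neg v$ is a clause for every variable $v$. This does not affect satisfiability, and it implies that there are at most $m$ variables.

For an integer $L\ge2\log_2m$, put

$$R=\frac{4m}\gamma,\quad M=\Big\lceil\frac L\gamma\Big\rceil,\quad J=\lceil\log_2(4RM)\rceil,\quad\eta=\frac{2^{-L}}{16m},\quad p=4R(L+1)2^{-L}.$$

We take $m$ large enough that $J\le L$ and $p\le1/2$. Compute a rational $\alpha\in[(1-\frac1{2L})\alpha_0,\alpha_0]$, and let $\omega=\lambda(\alpha)$. Concavity gives $\frac12(1-\frac1{2L})\le\omega\le\frac12$, so

$$2^{-j-1}\le\omega^j\le2^{-j}\qquad(0\le j\le L).\tag{8}$$

### B.2 Construction

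We describe a layered graph whose nodes are pairs of a step and a state. Unless stated otherwise, a node has reward zero and one action. Missing actions are copies of the first, so $A=3$.

Each formula gives a *module* with two absorbing states. State $e$ pays $1/2$ at step $H$, and state $z$ pays nothing.

**Splitter.** A splitter of length $\ell$ has an entry $o$ and outputs $X$ and $Y$. With $t_\ell=X$, $w_\ell=Y$ and $g_\ell=e$, its transitions are as follows.

| Node | Nominal transition |
|---|---|
| $o$ | $g_0$ with probability $\gamma$, otherwise $t_0$ |
| $t_j$, $0\le j<\ell$ | $t_{j+1}$ with probability $\alpha$, otherwise $e$ |
| $g_0$ (reward 1) | uniform on $\{g_1,t_1,w_1,e\}$ |
| $g_j$, $1\le j<\ell$ | uniform on $\{g_{j+1},t_{j+1}\}$ |
| $w_j$, $1\le j<\ell$ | $w_{j+1}$ |

The reward at $g_0$ makes the adversary delete that branch. The branch therefore supplies nominal visitation without affecting the value at $o$.

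**Module $\mathcal M(\phi,\sigma)$**, for a formula $\phi$ and $\sigma\in\{-1,0,1\}$.

1. The module begins with a splitter of length $J$. Both of its outputs are the same node $x$.
2. From $x$, the process moves to a node $x'$ with probability $\gamma$. Otherwise it moves to the entry $o'$ of a splitter of length $L$, which has distinct outputs $X$ and $Y$.
3. From $X$ it moves to a uniformly random *variable node* of $\phi$. From $Y$ it moves to a uniformly random *clause node*.
4. At a variable node, the agent selects one of the variable's two literals. At a clause node, it selects one of the clause's literals. It then moves deterministically to that *literal node*. Variables and clauses share the same literal nodes.
5. At a literal node, action *off* leads to $z$ and action *on* leads to $y_0$.
6. A deterministic path leads from $x'$ to a node $c_0$ in the layer of $y_0$.
7. For $0\le j<M$, node $c_j$ moves to $e$ with probability $\gamma$, and otherwise to $c_{j+1}$. Node $y_j$ moves to $c_{j+1}$ with probability $1/(M-j)$, and otherwise to $y_{j+1}$.
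8. Node $c_M$ lies at step $H$ and pays a $\mathrm{Ber}(\frac12+\sigma\eta)$ reward.

Including one initial step before the module, we have

$$H=J+L+M+8=O(L),\qquad S=O(m),\qquad1/C_{MP}=O(m+L).$$

States unused at a given step are unreachable under every feasible kernel, so they play no role.

A nominal trajectory from $y_0$ joins the $c$-chain at a uniformly random node among $c_1,\dots,c_M$. Hence, for every policy,

$$d(s)\ge d(y_0)/M\qquad\text{for }s\in\{y_1,\dots,y_{M-1},c_1,\dots,c_M\}.\tag{9}$$

Backward induction gives two further facts.

- If $\sigma=-1$, the adversary deletes every exit of the $c$-chain. The nodes $c_j$, $y_j$ and $x'$ all have value $\frac12-\eta$.
- If $\sigma=1$, these nodes have values in $(\frac12,\frac12+\eta]$, because $\lambda(\gamma)<1$. Every worst-case kernel continues along the $c$-chain with probability at most $1-\gamma$.

### B.3 Properties of a Module

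**Lemma B.1 (Splitter).** Fix a Markov policy with $V(X)<1$, and condition on entering the splitter.

1. Every worst-case kernel avoids $g_0$, and $q(t_j)\le2^{-j}$.
2. Nominally, $d(t_j)\ge\gamma2^{-j-1}$ and $d(Y)\ge\gamma/4$. From the layer of $t_1$ onward, $d(e)\ge\gamma/4$. If $X\ne Y$, then $d(X)\le(\ell+1)2^{-\ell}$.
3. $V(o)$ is a nondecreasing function of $V(X)$ alone, and it lies between $V(X)$ and $\frac12$. If $V(X)<\frac12$, then
$$q(X)=\omega^\ell,\qquad V(o)=\tfrac12-\omega^\ell\big(\tfrac12-V(X)\big).$$

*Proof.* Each $V(t_j)$ lies between $V(X)$ and $\frac12$. Thus $V(t_0)<1\le V(g_0)$, so $g_0$ is deleted and $V(o)=V(t_0)$. Every feasible kernel moves from $t_j$ to $t_{j+1}$ with probability at most $\omega$. A worst-case kernel uses exactly $\omega$ when $V(t_{j+1})<\frac12$. Backward induction proves parts 1 and 3.

Nominally, $g_0$ sends mass $\gamma/4$ to each of its successors. For $j\ge1$, the mass entering $t_j$ from $g_{j-1}$ is $\gamma2^{-j-1}$. This proves the lower bounds. The upper bound follows from $d(t_{j+1})\le\frac12d(t_j)+2^{-j-1}$. ∎

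Variable nodes have value at most $\frac12+\eta<1$. The lemma therefore applies to the inner splitter, and then to the outer one.

**Lemma B.2 (Constant ratio).** Suppose that $\sigma=1$, or that $\sigma=-1$ and $\phi$ is unsatisfiable. Then $q(s)\le C_\rho d(s)$ at every node of $\mathcal M(\phi,\sigma)$, for every Markov policy and every worst-case kernel.

*Proof.* First condition both measures on reaching $x$. We show that

$$q(s)\le4RM\,d(s)\quad\text{for every node }s\ne e\text{ from }x\text{ onward}.\tag{10}$$

The path from $x'$ to $c_0$ has nominal mass $\gamma$, and $d(o')\ge\frac12$. By Lemma B.1, the ratio in the inner splitter is at most $4/\gamma$. The node $Y$ and the clause nodes have worst-case mass zero.

Each variable node has nominal mass at least $d(X)/m$, so its ratio is at most $R$. The following transitions are deterministic given the action. The ratio is therefore also at most $R$ at the literal nodes, at $z$ and at $y_0$.

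It remains to treat the nodes $s$ in (9). The worst-case mass that reaches $s$ through $y_0$ is at most $q(y_0)\le RM\,d(s)$. For the mass that arrives through $c_0$, we distinguish three cases. Call a literal *true* if the policy switches it on with probability less than $\frac12$.

*Case 1: $\sigma=1$.* The mass reaching $c_j$ through $c_0$ is at most $(1-\gamma)^j\le d(c_j)/\gamma$.

*Case 2: $\sigma=-1$, and both literals of some variable are true.* That variable node has value at most $\frac14$, and the others have value at most $\frac12$. Thus $V(X)\le\frac12-\frac1{4m}$. By Lemma B.1 and (8),

$$V(o')\le\frac12-\frac{2^{-L-1}}{4m}=\frac12-2\eta<V(x').$$

The adversary deletes $x'$, so no mass arrives through $c_0$.

*Case 3: $\sigma=-1$, and no variable has two true literals.* Since $\phi$ is unsatisfiable, some clause contains no true literal. Whichever literal the policy selects there is switched on with probability at least $\frac12$. Hence

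$$d(y_0)\ge\frac12\cdot\frac\gamma4\cdot\frac1m\cdot\frac12=\frac1{4R}.$$

By (9), $q(s)\le1\le4RM\,d(s)$.

This proves (10). Now remove the conditioning. The outer splitter has $q(x)\le2^{-J}\le1/(4RM)$ and $d(x)\ge\gamma/4$. Every node in (10) therefore has ratio at most $4/\gamma$. Lemma B.1 gives the same bound within the outer splitter and at $e$. ∎

If $\phi$ has a satisfying assignment, define a policy $\pi^\phi$ as follows. It selects the false literal at each variable node and a true literal at each clause node. It switches false literals on and true literals off.

Define the behavior policy $\mu$ to select literals uniformly and to switch each literal on with probability $p$. This policy does not depend on any assignment.

**Lemma B.3 (Values and coverage).** Let $\Delta=\gamma\eta2^{-J-1}$, and condition on entering the module.

1. If $\sigma=1$ and $\phi$ is satisfiable, then $\pi^\phi$ is optimal from the entry and has value at least $\frac12$.
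2. If $\sigma=-1$, the optimal value at the entry is at most $\frac12-\Delta$.
3. If $\phi$ is satisfiable, then $d^{\pi^\phi}(s,a)\le6\,d^\mu(s,a)$ for every node and action.
4. $d^\mu(c_M)\le2p$.

*Proof.* (1) By Lemma B.1, the value at the entry depends on the policy only through the values of the variable nodes, and it is nondecreasing in them. Under $\pi^\phi$, each variable node attains its largest possible value $V(y_0)>\frac12$. Since $V(x')>\frac12$ as well, the entry has value at least $\frac12$.

(2) For every policy, $V(o')\le\frac12$ and $V(x')=\frac12-\eta$. Hence $V(x)\le\frac12-\gamma\eta$. Apply Lemma B.1 and (8) to the outer splitter.

(3) No choice is made before $x$, so we may condition on reaching $x$. At variable and clause nodes, $\mu$ takes the action of $\pi^\phi$ with probability at least $\frac13$. The ratio is therefore at most 3 for these state–action pairs and for the visitation of each literal node. Since $p\le\frac12$, it is at most 6 for the action *off* and at $z$.

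Under $\pi^\phi$, only trajectories through $X$ use the action *on*. Thus

$$d^{\pi^\phi}(y_0)\le(L+1)2^{-L}.\tag{11}$$

Under $\mu$, each literal receives mass at least $\frac12\cdot\frac\gamma4\cdot\frac1m\cdot\frac12=\frac1{4R}$ through the clause $v\vee\neg v$. Its action *on* therefore has mass at least $p/(4R)=(L+1)2^{-L}$. So the ratio is at most 1 for this action and at $y_0$. Every remaining visitation probability is a constant plus a nonnegative multiple of $d(y_0)$, with coefficients that do not depend on the policy.

(4) The node $c_M$ is reached through $y_0$ with probability at most $p$. It is reached through $c_0$ with probability at most $(1-\gamma)^M\le2^{-L}\le p$. ∎

### B.4 Proof of Theorem 5.4

Call a pair $(\phi_0,\phi_1)$ *decisive* if exactly one of the two formulas is satisfiable. A *selector* is a randomized polynomial-time algorithm that, on every decisive pair, names the satisfiable formula with probability at least $0.55$.

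*Step 1: a selector implies NP = RP.* Given a 3-CNF formula, form two formulas by adding the unit clause $v$ or $\neg v$ for its first variable $v$. Keep the one chosen by a majority of $O(\log m)$ runs of the selector, and continue with the next variable. Here $m$ bounds the number of clauses throughout.

If the current formula is satisfiable, then either both candidates are satisfiable or the pair is decisive. With probability at least $2/3$, the procedure therefore ends with a satisfying assignment. Checking that assignment makes the error one-sided.

It remains to build a selector from a learner. We may assume that $m$ is large.

*Step 2: two environments.* Given a pair of formulas, let the initial action choose between two disjoint modules $\mathcal M(\phi_0,\sigma_0)$ and $\mathcal M(\phi_1,\sigma_1)$. The behavior policy chooses a module uniformly and then follows $\mu$.

In the *true* environment, $\sigma_i=1$ if $\phi_i$ is satisfiable and $\sigma_i=-1$ otherwise. Suppose the pair is decisive. By Lemmas B.2 and B.3, both assumptions hold with $C=C_\rho$ and $C_\mu=12$. Moreover, every policy satisfies

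$$V^*-V^\pi\ge\Delta\cdot\Pr\nolimits_\pi(\text{the first action enters the unsatisfiable module}).\tag{12}$$

This includes history-dependent policies. Indeed, against the kernel that attains the minima for the optimal value functions, no policy earns more in a module than that module's optimal robust value.

In the *null* environment, $\sigma_0=\sigma_1=0$. This environment can be constructed and simulated in polynomial time, with negligible sampling error, without knowing which formula is satisfiable. It need not satisfy the assumptions.

The two environments differ only in the rewards of the two nodes $c_M$. By Lemma B.3, the log and the $K$ online episodes together visit these nodes at most $2pn+K$ times in expectation. Also,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12\pm\eta)\,\Vert\,\mathrm{Ber}(\tfrac12)\big)\le4\eta^2.$$

By the chain rule and Pinsker's inequality, the laws of the learner's full transcript in the two environments have TV distance at most

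$$\eta\sqrt{2(2pn+K)}=O\Big(\sqrt{nL\,2^{-3L}+K\,2^{-2L}}\Big).\tag{13}$$

Our selector runs the learner in the null environment and stops it if it exceeds its time bound. It may give the learner $P^o$, $\mu$ and all the other rewards, since these are the same in both environments.

*Step 3: the scale.* Take $L=\lceil k\log_2m\rceil$ for a large constant $k$. For large $m$, the quantities $S$, $H$ and $1/C_{MP}$ are $O(m)$, and

$$\Delta=\Omega\big(2^{-L}/(m^2L)\big)\ge2^{-L}/m^3.$$

Below, exponents written as $O(1)$ do not depend on $k$.

*Step 4: part 1.* Suppose an efficient learner has sample complexity $\Pi\epsilon^{-c}$ with $c<3$. Run it with $\epsilon=\Delta/10$ and $K=0$, and return the module entered by the first action of its output policy.

The learner uses $n\le m^{O(1)}2^{cL}$ trajectories, which is polynomial in $m$. For large $k$, the bound (13) tends to zero. In the true environment, (12) bounds the probability of a wrong answer by $\frac13+\frac1{10}$. In the null environment, this probability is therefore at most $0.45$ for large $m$. We have built a selector.

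*Step 5: part 2.* Suppose an efficient learner attains a rate $\beta>\max\{1/2,\nu/3\}$. Choose a rational $\beta'$ strictly between these two numbers, and set

$$K=\lceil2^{L/\beta'}\rceil,\qquad n=\lceil K^\nu\rceil.$$

Both are polynomial in $m$. Since $1/\beta'<2$ and $\nu/\beta'<3$, the bound (13) tends to zero.

Return the module entered in a uniformly random online episode. By (12), the probability of a wrong answer in the true environment is at most

$$\frac{\mathbb E\,\mathrm{Regret}(K)}{K\Delta}\le m^{O(1)}\,2^{-L(\beta/\beta'-1)}.$$

This tends to zero for large $k$. By (13), so does the error probability in the null environment. We again obtain a selector, and Step 1 completes the proof. ∎

### B.5 Proof of Theorem 5.6

Given $\phi$, construct $\mathcal M(\phi,-1)$ with $L=m^2$. Its description is rational and has polynomial length, and $H\ge S$ for large $m$. If $\phi$ is unsatisfiable, Lemma B.2 gives $C_{vr}\le C_\rho$.

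If $\phi$ is satisfiable, consider the deterministic policy $\pi^\phi$. It has $V(X)=\frac12-\eta$, so

$$V(o')=\tfrac12-\omega^L\eta>V(x').$$

The adversary therefore moves from $x$ to $x'$ with probability at least $\gamma$, and then deletes every exit of the $c$-chain. Since $V(x)<\frac12$, we also have $q(x)=\omega^J$. Hence $q(c_M)\ge\gamma2^{-J-1}$.

On the other hand, (11) and $(1-\gamma)^M\le2^{-L}$ give $d(c_M)\le(L+2)2^{-L}$. For large $m$, we have $J=O(\log m)$ and $H\le3L/\gamma$. Therefore

$$C_{vr}\ge\frac{\gamma\,2^{L-J-1}}{L+2}\ge2^{L/2}\ge2^{\gamma H/6}.\qquad∎$$

### B.6 Proof of Corollary 5.7

He et al. (2025, Section 5.2) prove that, with probability $1-\delta$, ORBIT has regret $\widetilde O(C_{vr}+\sqrt{C_{vr}K})$ times a polynomial in $S,A,H$, and for KL also in $1/C_{MP}$. With $\delta=1/K$, ORBIT attains every rate below $1/2$.

Alternatively, a learner can play one of the offline outputs of Section 5.1 in every episode, with $\delta=1/n$. Theorem 5.1 and Proposition 5.3 give every rate below $\nu/2$. Theorem 5.2 gives every rate below $\nu/3$. This proves attainability for each entry of the table.

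Theorem 5.4 gives the computational converse. For the statistical converse, take $H=1$, two Bernoulli arms with means $\frac12\pm\eta$, and uniform logging, where $\eta=1/(8\sqrt{n+K})$. Then $C_{vr}=1$ and $C_\mu=2$.

Consider the learner's behavior when both means are $\frac12$. Some arm is played with average probability at least $\frac12$; make it the worse arm. As in (13), this changes the law of the transcript by at most $\eta\sqrt{2(n+K)}<\frac14$ in TV distance. The expected regret is thus at least $K\eta/2$, which rules out every rate above $\max\{1/2,\nu/2\}$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Dual forms; Iyengar, 2005; He et al., 2025, Appendix C).** For $V\in[0,H]^S$,

$$T_PV=\begin{cases}\displaystyle\sup_{\xi\in[0,H]}\big\{\xi-\mathbb E_P(\xi-V)_+-\rho(\xi-\min_sV(s))_+\big\}&(\mathrm{TV}),\\[2mm]\displaystyle\sup_{0<\xi\le H/\rho}\big\{-\xi\ln\mathbb E_Pe^{-V/\xi}-\xi\rho\big\}&(\mathrm{KL}),\\[2mm]\displaystyle\sup_{\xi\in[0,H]^S}\big\{\mathbb E_P[V-\xi]-\sqrt{\rho\,\mathrm{Var}_P(V-\xi)}\big\}&(\chi^2).\end{cases}$$

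**Lemma C.2 (Concentration).** Let $\iota\ge1$.

1. Let $\hat a$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $a$. With probability at least $1-2e^{-\iota}$,
$$(\hat a-a)^2\le3(a+\hat a)\iota/N.$$
This implies $(\sqrt{\hat a}-\sqrt a)^2\le3\iota/N$ and $|\hat a-a|\le\sqrt{6\iota/N}$.
2. If $N\sim\mathrm{Binomial}(n,a)$, then $N\vee1\ge na/(8\iota)$ with probability at least $1-e^{-\iota}$.

*Proof.* The variance in part 1 is at most $a$. Bernstein's inequality gives $(\hat a-a)^2\le(2a+\frac23|\hat a-a|)\iota/N$, and $|\hat a-a|\le a+\hat a$.

Part 2 is trivial if $na\le8\iota$. Otherwise it follows from the Chernoff bound $\Pr(N<na/2)\le e^{-na/8}$. ∎
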